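# Chance Nodes Are Asymptotically Free in Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a near-optimal action in a deterministic environment with $K$ actions and horizon $H$ takes on the order of $K^H$ simulator calls. With random transitions a planner must also average over outcomes, and in all guarantees known to us this enlarges the base of the exponential. We show that the enlargement is unnecessary.

Our first contribution is a backup rule that passes only bounded changes of value up the tree and keeps the variance of all estimates under control. Our second contribution is a proof that it finds an $\varepsilon$-optimal action with $K^{(1+o(1))H}$ calls whenever $\log(1/\varepsilon)=o(H)$, which matches the deterministic lower bound. The result holds for every fully observed single-agent environment with returns in $[0,1]$, with any number of states and outcomes, provided the simulator can be called repeatedly at states it has produced.

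Finally, we deduce that the optimal exponent of $1/\varepsilon$ in discounted planning is $(1+o(1))\log K/\log(1/\gamma)$ as $\gamma\to1$. We also decide any language with a public-coin proof of $c$ prover bits in randomized time $2^{c+o(c)}$ times a polynomial. The results are asymptotic, and the constants are far too large for practical use.

## Introduction

Monte-Carlo tree search (MCTS) needs only a simulator, so it can be applied where an action has too many outcomes to enumerate. The hope is that the cost of search then depends on the number of choices and not on the number of outcomes. Accordingly, the guarantees stated for UCT (Kocsis and Szepesvári 2006) and for its variance-based counterpart (Lieck, Ngo, and Toussaint 2017) measure the size of the problem by $K^H$, with $K$ arms per node and depth $H$. Both follow an argument whose concentration step has since been called into question (Shah, Xie, and Xu 2022). To our knowledge, no planner has been shown to reach this size in general stochastic environments.

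The obstacle is variance. Lieck, Ngo, and Toussaint (2017) derived how the variance of an estimate travels up the tree under dynamic programming (DP) backups. At every maximization, however, variance turns into bias, because the maximum favors actions whose samples were lucky. The usual remedy is to draw more outcomes per action. Even two outcomes per action raise the cost from $K^H$ to $(2K)^H$, and sparse sampling (Kearns, Mansour, and Ng 2002) draws polynomially many in $H/\varepsilon$. The lower bound in that work uses a deterministic tree, which leaves open whether random outcomes increase the base at all.

Our first contribution is a backup that controls variance without averaging at every level. It works in rounds. A round samples one outcome per action and lowers each node's estimate by a bounded amount. Averaging takes place only between rounds.

Our second contribution is to show that $o(H)$ rounds suffice and that together they cost only a subexponential factor. For every $K$ and every $\alpha>0$ there are constants $C$ and $p$ such that
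$$C\,\big((1+\alpha)K\big)^H\,\varepsilon^{-p}$$
calls are enough, for all $H$ and $\varepsilon$ and any fixed failure probability. The worst-case branching factor of stochastic planning is therefore exactly $K$.

Below we describe the setting and earlier work, present the backup and its guarantees, and give two applications.

## Background & Related Work

### Monte-Carlo Planning

Every state $s$ has a height $h\in\{0,\dots,H\}$, the number of steps to go. The root $s_0$ has height $H\ge1$, and states of height $0$ are terminal. The state space is an arbitrary measurable space. We make the following assumption throughout.

**Assumption 1.** *Each non-terminal state has between $1$ and $K$ actions, where $K\ge2$. A call $M(s,a)$ to the simulator returns an independent sample of the next state, whose height is lower by one. The simulator may be called any number of times at the root and at states it has returned. A terminal state $s$ reveals a return $R(s)\in[0,1]$.*

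Random and intermediate rewards with sum in $[0,1]$ are covered by adding the accumulated reward to the state. We write $Pf(s,a)=\mathbb E[f(M(s,a))]$. The optimal values are $V(s)=R(s)$ at terminal states and
$$Q(s,a)=PV(s,a),\qquad V(s)=\max_a Q(s,a)$$
elsewhere. An action $a$ is *$\varepsilon$-optimal* if $Q(s_0,a)\ge V(s_0)-\varepsilon$. Logarithms are natural unless marked otherwise.

Sampling one outcome for every action, recursively, produces a *determinized* tree (Yoon et al. 2008). Its expected number of nodes is
$$\Lambda(s)=1+\sum_a P\Lambda(s,a)\ \le\ 1+K+\dots+K^h\ \le\ 2K^h. \tag{1}$$

Sparse sampling needs $(K\cdot\mathrm{poly}(H,1/\varepsilon,\log K))^H$ calls. If each action has at most $B$ outcomes, DP backups (Keller and Helmert 2013) can be run on the full tree. Adaptive planners such as TrailBlazer (Grill, Valko, and Munos 2016) and MDP-GapE (Jonsson et al. 2020) exploit favorable instances, but their worst-case bounds have base $BK$. Base $K$ is known for open-loop planning (Bubeck and Munos 2010), where actions cannot react to outcomes. SmoothCruiser (Grill et al. 2019) is polynomial in $1/\varepsilon$ at a fixed level of entropy regularization. A recent preprint (arXiv:2612.24076) studies how the exponent in discounted problems grows with the dimension and the effective horizon.

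The closest results use multilevel Monte-Carlo estimation (Giles 2008). Beck et al. (2023) for Bellman equations and Syed and Wang (2023) for nested expectations obtain costs that are polynomial in $1/\varepsilon$ and independent of $B$. Their error recursions lose at least a constant factor at every level of the tree, and this factor enters the base.

### Variance Reduction and Upper Bounds

Our planner combines several existing ideas. Estimating only the change from a previous value function, while preserving a Bellman inequality, is the basis of variance-reduced value iteration (Sidford et al. 2018). Jin et al. (2024) also truncate that change. Both methods keep a table of all states.

Optimizing over a determinized tree, with the previous value function as a penalty for luck, is information relaxation (Rogers 2007; Brown, Smith, and Sun 2010). Chen and Glasserman (2007) and Chen et al. (2020) iterate this operation and reach the optimum in about as many rounds as there are time steps. For optimal stopping, Chen and Goldberg (2018) need only $O(1/\varepsilon)$ levels of nesting. We also use the fact that a soft maximum becomes linear after exponentiation (Todorov 2007).

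What we add is a recursive estimator for which the soft Bellman inequality holds on every run, and an analysis showing that its rounds are both few and cheap.

## Incremental Backups for Monte-Carlo Planning

The planner has one free parameter, an integer $L\ge10$. We set
$$m=2^L,\qquad \theta=1-\tfrac1m,\qquad \mu=\lceil\log K\rceil+2,\qquad w=\mu m,$$
$$\rho=1+\tfrac{L}{4w},\qquad n=4(L+1)^2,\qquad \beta_{t,h}=w\,\rho^t\,\theta^h. \tag{2}$$
In round $t$, values at height $h$ are stored multiplied by $\beta_{t,h}$. Thus $\theta$ converts from the units of a child to those of its parent, and $\rho$ converts from one round to the next.

**Algorithm 1.** A record $(v,q)$ consists of a scaled state value $v$ and one scaled value $q_a$ per action. Every call uses fresh randomness, and nothing is cached.

```
function ESTIMATE(s, t)
    if t = 0: return v = w and q_a = θw for all actions a
    run SWEEP(s, t−1) n times independently
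    return ρ · (average of the n records)

function SWEEP(s, t)
    (v, q) ← ESTIMATE(s, t)
    if s is terminal:
        b ← β_{t,0} · R(s)
    else:
        for each action a:
            s_a ← M(s, a)                 → one outcome per action
            d_a ← drop returned by SWEEP(s_a, t)
            q_a ← q_a − θ · d_a
        b ← log Σ_a exp(q_a)
    d ← min(L, v − b)                     → truncation
    return the record (v − d, q) and the drop d
```

To allow for finite precision, $d$ may be replaced, by any fixed measurable rule, with a number in $[\max(0,d-1/m),\,d]$. All proofs cover this variant.

We write $v_t(s)$ and $q_t(s,a)$ for the output of ESTIMATE$(s,t)$, and $d_t(s)$ for the drop of SWEEP$(s,t)$. For each $t$ these are bounded random variables. For $s$ of height $h$ we define the deterministic function
$$U_t(s)=\mathbb E[v_t(s)]/\beta_{t,h}. \tag{3}$$
In particular $U_0(s)=\theta^{-h}$.

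### Variance Backups

The first lemma says that the records estimate an upper bound on the optimal value. Part (a) holds on every run, however noisy the samples are.

**Lemma 1.** *The following hold for all $t$ and all states $s$, where $h$ is the height of $s$.*

*(a) Surely $0\le d_t(s)\le L$. If $s$ is terminal then $v_t(s)\ge\beta_{t,0}R(s)$, and otherwise*
$$\sum_a e^{\,q_t(s,a)-v_t(s)}\le1. \tag{4}$$

*(b) $\mathbb E[d_t(s)]=\beta_{t,h}\big(U_t(s)-U_{t+1}(s)\big)$ and $\mathbb E[q_t(s,a)]=\beta_{t,h}\,PU_t(s,a)$.*

*(c) $U_t(s)\ge V(s)$.*

*Proof.* In Appendix I. □

A random variable $X$ is *$\sigma$-sub-Gaussian* if $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Its variance is then at most $\sigma^2$. Only bounded drops are passed from child to parent, so variance does not accumulate along the tree. Averaging prevents it from accumulating over rounds.

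**Lemma 2.** *For all $t,s,a$, each of $v_t(s)$, $q_t(s,a)$ and $q_t(s,a)-v_t(s)$ is $1$-sub-Gaussian.*

*Proof.* In Appendix I. □

### Bounds and Convergence Guarantees

It remains to show that the upper bound falls quickly. A determinized tree has up to $K^H$ leaves, so it typically contains very lucky outcomes. Under a hard maximum, one of them could cancel the drop at the root. In Algorithm 1, by contrast, the children's values of $e^{-d}$ are combined with weights whose sum is at most one, by Eq. (4). The next lemma uses this to bound $\mathbb E\,e^{-d}$ by a *linear* function of the remaining error. A linear bound passes through chance nodes without loss, whatever their number of outcomes.

Let
$$\kappa=\frac{m}{4(L+3)}.$$
Then $\log\kappa\ge L/4$, because $L\log2-\log(4L+12)-L/4$ is positive at $L=10$ and increasing from there on.

**Lemma 3.** *Fix $t$, and for $s$ of height $h$ let*
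$$y(s)=w-\beta_{t,h}\big(U_t(s)-V(s)\big).$$
*If $y(s)\ge0$ for all states, then for all states*
$$\mathbb E\,e^{-d_t(s)}\le\frac{1+y(s)}{\kappa}. \tag{5}$$

*Proof.* In Appendix II. □

**Theorem 1.** *For all $t$ and all states $s$ of height $h$,*
$$0\le U_t(s)-V(s)\le\rho^{-t}\theta^{-h}. \tag{6}$$

*Proof.* The lower bound is Lemma 1(c). The upper bound says that $y\ge0$ in round $t$. This is true for $t=0$, since $U_0=\theta^{-h}$ and $V\ge0$. If it is true in round $t$, then Jensen's inequality and Lemma 3 give
$$\mathbb E[d_t(s)]\ \ge\ -\log\mathbb E\,e^{-d_t(s)}\ \ge\ \log\kappa-\log(1+y(s))\ \ge\ L/4-y(s).$$
By Lemma 1(b),
$$\beta_{t+1,h}\big(U_{t+1}(s)-V(s)\big)=\rho\big(w-y(s)-\mathbb E[d_t(s)]\big)\le\Big(1+\frac L{4w}\Big)\Big(w-\frac L4\Big)\le w,$$
which is the claim for round $t+1$. □

In Eq. (6), each level of the tree enlarges the error by a factor of about $1+1/m$, while each round shrinks it by $1+L/(4\mu m)$. One round therefore makes up for about $L/(4\mu)$ levels. Its cost is a factor that is only polynomial in $L$.

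**Lemma 4.** *Let $\Gamma=4(L+1)^3$. The expected number of invocations of SWEEP during ESTIMATE$(s_0,t)$ is at most*
$$\Lambda(s_0)\,(1+1/L)^{H+1}\,\Gamma^t.$$
*With $2K^H$ in place of $\Lambda(s_0)$ the bound holds surely. The same bounds apply to the number of simulator calls.*

*Proof.* In Appendix II. □

For $\varepsilon,\delta\in(0,1)$ the complete planner sets
$$T=\Big\lceil\frac{8\mu}{L}\Big(2H+m\log\frac2\varepsilon\Big)\Big\rceil,\qquad J=\Big\lceil\log\frac1\delta\Big\rceil. \tag{7}$$
It runs ESTIMATE$(s_0,T)$ independently $J$ times and lets $\widehat Q_a$ be the average of $q_T(s_0,a)/\beta_{T,H}$. It recommends an action with maximal $\widehat Q_a$. This gives our main result.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, the recommended action is $\varepsilon$-optimal and $|\widehat Q_a-Q(s_0,a)|\le\varepsilon$ for all $a$. The cost is bounded as follows.*

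*(a) For every $K$ and $\alpha>0$ there are $L$, $C$ and $p$, depending only on $K$ and $\alpha$, such that for all $H,\varepsilon,\delta$ the number of simulator calls is at most*
$$C\,J\,K^H(1+\alpha)^H\,\varepsilon^{-p}.$$
*In expectation the same bound holds with $\Lambda(s_0)$ in place of $K^H$.*

*(b) Let $r=H/\log(2/\varepsilon)\ge2^{10}$ and $L=\lfloor\log_2r\rfloor$. For an absolute constant $C_0$, the number of simulator calls is at most*
$$J\,K^{\,H\left(1+C_0\frac{\log\log r}{\log r}\right)}.$$

*Proof.* In Appendix II. □

By part (a), planning at fixed accuracy and fixed $K$ costs only a subexponential factor more than generating a single determinized tree. The classical example with one rewarding leaf (Kearns, Mansour, and Ng 2002) shows that the base is optimal.

**Theorem 3.** *Let $N(K,H,\varepsilon)$ be the smallest number of calls with which some planner finds an $\varepsilon$-optimal action with probability at least $3/4$ in every environment satisfying Assumption 1, where $\varepsilon\in(0,1)$. Then, uniformly in $K\ge2$,*
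$$N(K,H,\varepsilon)=K^{(1+o(1))H}\qquad\text{as }H/\log(2/\varepsilon)\to\infty.$$

*Proof.* The upper bound is Theorem 2(b). For the lower bound, take a deterministic $K$-ary tree in which one uniformly random leaf has return $1$ and all others have return $0$. A planner with $N$ calls behaves as it does on the all-zero tree unless it sees that leaf, which happens with probability at most $N/K^H$. Its recommendation on the all-zero tree leads toward that leaf with probability $1/K$. Hence $3/4\le N/K^H+1/2$, and $N\ge K^H/4$. □

The same upper bound holds for acting over a whole episode. We replan at every step with accuracy and failure probability $\varepsilon/(2H)$, keeping the values of $L$ and $T$ chosen at the root. Each step then has $\mathbb E[V(s)-Q(s,a)]\le\varepsilon/H$, and these losses sum to at most $\varepsilon$. If $\log(1/\varepsilon)=o(H)$, the total cost is still $K^{(1+o(1))H}$.

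## Applications

**Discounted planning.** Consider infinite-horizon environments with $K$ actions, rewards in $[0,1]$, discount $\gamma<1$, and the same access to the simulator. Let $\chi(K,\gamma)$ be the infimum of all $x$ for which some planner finds an $\varepsilon$-optimal action in every such environment, with probability at least $3/4$, using $O(\varepsilon^{-x})$ calls.

**Corollary 1.** *For every $K\ge2$, $\ \lim_{\gamma\to1}\chi(K,\gamma)\log(1/\gamma)=\log K$.*

*Proof.* Truncating at $H=\lceil\log\frac{2}{(1-\gamma)\varepsilon}/\log\frac1\gamma\rceil$ lowers each action value by at most $\varepsilon/2$. We multiply returns by $1-\gamma$ and apply Theorem 2(a) with accuracy $(1-\gamma)\varepsilon/2$. This gives
$$\chi(K,\gamma)\le\frac{\log K+\log(1+\alpha)}{\log(1/\gamma)}+p.$$
The constant $p$ does not depend on $\gamma$, so we may let $\gamma\to1$ and then $\alpha\to0$.

Conversely, let $H$ be the largest integer with $\gamma^{H-1}>\varepsilon$, and use the tree from Theorem 3 with the reward paid in step $H$. Since $\gamma^H\le\varepsilon$, at least $K^H/4\ge\frac14\varepsilon^{-\log K/\log(1/\gamma)}$ calls are needed. □

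**Games against nature.** In a public-coin interactive proof, the prover plans against a verifier who moves at random. We use the usual model, with a polynomial-time verifier, message lengths fixed by the input length, completeness $2/3$ and soundness $1/3$. Goldreich and Håstad (1998) showed that if the prover sends $c$ bits in total, then the language can be decided in randomized time $2^{O(c\log c)}\,\mathrm{poly}(|x|)$ on input $x$.

**Corollary 2.** *Such a language can be decided with bounded error in time $2^{c+o(c)}\,\mathrm{poly}(|x|)$ and polynomial space, whatever the number of rounds and coins.*

*Proof.* A state is a partial transcript, and an action is the prover's next bit. The simulator appends this bit and any verifier coins that follow it. A root with a single action draws the opening coins, and the return is the verifier's verdict. Then $K=2$, $H=c+1$, and $V(s_0)$ is the largest acceptance probability.

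We apply Theorem 2(b) with $\varepsilon=1/10$ and $\delta=1/3$, using $L=10$ if $r<2^{10}$, and accept if $\widehat Q>1/2$. The cost bound also counts invocations of SWEEP, by Lemma 4. Each drop can be rounded to a multiple of $1/(4m)$ within the permitted interval. All stored numbers are then rationals of polynomial length, and the recursion has depth $O(H+T)$. □

Satisfiability of a formula with $c$ variables has a proof of $c$ bits. A smaller base in Corollary 2 would therefore refute the randomized strong exponential time hypothesis.

## Conclusion

We showed that random outcomes do not change the exponential rate of Monte-Carlo planning. For accuracy $\varepsilon=e^{-o(H)}$, the worst-case cost is $K^{(1+o(1))H}$, as it is for deterministic trees. The planner achieves this by propagating bounded changes of value and reducing variance only between rounds.

The result has three limitations. The planner restarts the simulator from interior states, so it is not a trial-based method like UCT. The overhead in Theorem 2(b) vanishes very slowly, and the exponent $p$ in part (a) is very large. The proof also relies on the convexity of Eq. (4), so it does not cover games with an opponent. The true size of the subexponential overhead remains open.

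## Appendix I: Derivation of Mean and Variance Updates

*Proof. (Lemma 1)* (a) We use induction on $t$. For $t=0$, the left side of Eq. (4) is at most $Ke^{-(1-\theta)w}=Ke^{-\mu}\le1$. At terminal states, $v_0=w\ge\beta_{0,0}R(s)$.

Suppose that the inequalities for $v_t$ hold at all states. We show by induction on the height that $b\le v$ in SWEEP$(s,t)$, and hence $0\le d\le L$. At a terminal state this is the hypothesis. At any other state the drops $d_a$ are nonnegative, so no $q_a$ increases, and $b\le v$ follows from Eq. (4).

Since $d\le v-b$, the returned record satisfies $v-d\ge b$. At a terminal state this gives $v_{t+1}\ge\rho\beta_{t,0}R(s)=\beta_{t+1,0}R(s)$. At any other state it says that the returned record lies in
$$\Big\{(v,q):\ \sum_ae^{q_a-v}\le1\Big\}.$$
This set is convex. It is also closed under multiplication by $\rho\ge1$, because all exponents are nonpositive. Hence Eq. (4) holds in round $t+1$.

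(b) We have $\mathbb E[v_{t+1}]=\rho(\mathbb E[v_t]-\mathbb E[d_t])$ and $\beta_{t+1,h}=\rho\beta_{t,h}$, which gives the first identity. The second holds for $t=0$ because $\beta_{0,h}\theta^{-(h-1)}=\theta w$. If it holds in round $t$, then $\theta\beta_{t,h-1}=\beta_{t,h}$ gives
$$\mathbb E[q_{t+1}(s,a)]=\rho\Big(\beta_{t,h}PU_t(s,a)-\theta\beta_{t,h-1}P(U_t-U_{t+1})(s,a)\Big)=\beta_{t+1,h}PU_{t+1}(s,a).$$

(c) By (a), $U_t\ge R$ at terminal states, and $v_t(s)\ge q_t(s,a)$ at all others. Taking expectations and using (b), we get $U_t(s)\ge\max_aPU_t(s,a)$. Induction on the height gives $U_t\ge V$. □

*Proof. (Lemma 2)* We use three standard facts.

- A variable with values in $[-L,L]$ is $L$-sub-Gaussian, by Hoeffding's lemma.
- The sum of a $\sigma_1$- and a $\sigma_2$-sub-Gaussian variable is $(\sigma_1+\sigma_2)$-sub-Gaussian even if they are dependent, by Hölder's inequality with exponents $(\sigma_1+\sigma_2)/\sigma_i$.
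- The average of $n$ independent $\sigma$-sub-Gaussian variables is $(\sigma/\sqrt n)$-sub-Gaussian.

For $t=0$ the three quantities are constant. SWEEP changes $v$, $q_a$ and $q_a-v$ by $-d$, $-\theta d_a$ and $d-\theta d_a$, respectively. By Lemma 1(a) each change lies in $[-L,L]$. A quantity that is $1$-sub-Gaussian in round $t$ therefore has parameter at most
$$\rho\,(1+L)/\sqrt n=\rho/2\le1$$
in round $t+1$. □

## Appendix II: Proofs for Lemmas 3 and 4 and Theorem 2

*Proof. (Lemma 3)* We use induction on the height and write $y=y(s)$ and $d=d_t(s)$. If $1+y\ge\kappa$, Eq. (5) follows from $d\ge0$. So assume $1+y<\kappa$. Note that $e^{-L}\le1/m$ and $\kappa\le m/4$.

If $s$ is terminal, then $v_t(s)$ is deterministic, and $v-b=w-y>w-\kappa\ge L$. Hence $d\ge L-1/m$, and $e^{-d}\le2/m\le1/\kappa$.

Now let $s$ have height $h\ge1$. Let $(v,q)$ be the record returned by ESTIMATE at the start of the sweep, before $q$ is modified. Define
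$$\pi_a=\mathbb E\,e^{q_a-v},\qquad y_a=Py(s,a).$$
By Eq. (4), $\sum_a\pi_a\le1$.

*Step 1: a linear recursion.* Allowing for rounding, and using $\theta d_a\ge d_a-L/m$, we have
$$e^{-d}\le e^{1/m}\max\Big(e^{-L},\sum_ae^{q_a-v-\theta d_a}\Big)\le e^{1/m}\Big(e^{-L}+e^{L/m}\sum_ae^{q_a-v}e^{-d_a}\Big).$$
The drop $d_a$ is generated with fresh randomness, so it is independent of $(v,q)$. Conditioning on $s_a$ and applying the induction hypothesis gives
$$\mathbb E\,e^{-d_a}\le\frac{1+y_a}\kappa\le\frac{1+\theta y_a}{\theta\kappa}.$$
Since $\kappa e^{-L}\le1/4$ and $1/\theta\le e^{2/m}$, we obtain
$$\kappa\,\mathbb E\,e^{-d}\le e^{(L+3)/m}\Big(\frac14+\sum_a\pi_a(1+\theta y_a)\Big). \tag{8}$$

*Step 2: actions with large $y_a$ have small weight.* By Lemma 1(b) and $PV(s,a)\le V(s)$,
$$\begin{aligned}
\mathbb E[q_a-v]&=\beta_{t,h}\big(PU_t(s,a)-U_t(s)\big)\\
&\le\beta_{t,h}\big(P(U_t-V)(s,a)-(U_t-V)(s)\big)\\
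&=\theta(w-y_a)-(w-y)\\
&=y-\theta y_a-\mu .
\end{aligned}$$
Lemma 2 with $\lambda=1$ then gives
$$\pi_a\le e^{\,1/2-\mu+y-\theta y_a}. \tag{9}$$

*Step 3: combining the two.* From $1+x\le e^x$ we get $1+\theta y_a\le y+e^{\theta y_a-y}$. Using $y\ge0$, $\sum_a\pi_a\le1$ and Eq. (9),
$$\sum_a\pi_a(1+\theta y_a)\le y+Ke^{1/2-\mu}\le y+e^{-3/2}\le y+\frac14.$$
Moreover $(L+3)/m\le1$, so $e^{(L+3)/m}\le1+2(L+3)/m=1+1/(2\kappa)$. Inserting both bounds into Eq. (8) gives
$$\kappa\,\mathbb E\,e^{-d}\le\Big(1+\frac1{2\kappa}\Big)\Big(y+\frac12\Big)\le y+1,$$
where the last step uses $y+1/2<\kappa$. □

*Proof. (Lemma 4)* Let $N_t(s)$ be the expected number of invocations of SWEEP caused by SWEEP$(s,t)$, including itself, and let $N_{-1}=0$. Then
$$N_t(s)=nN_{t-1}(s)+1+\sum_aPN_t(s,a),$$
where the sum is empty at terminal states. We claim that $N_t(s)\le F$, where $F=\Lambda(s)(1+1/L)^{h+1}\Gamma^t$, and use induction on $t+h$.

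Since $\Gamma=n(L+1)$, the first term is at most $F/(L+1)$. By Eq. (1), the remaining terms are at most
$$(1+1/L)^h\,\Gamma^t\Big(1+\sum_aP\Lambda(s,a)\Big)=\frac{L}{L+1}\,F.$$
This proves the claim. The same induction applies to worst-case counts, with $1+K+\dots+K^h$ in place of $\Lambda(s)$. Finally, ESTIMATE$(s_0,t)$ is part of SWEEP$(s_0,t)$, and each simulator call is followed by its own invocation of SWEEP. □

*Proof. (Theorem 2)* We have $\log\rho\ge L/(8\mu m)$ and $\log(1/\theta)\le2/m$. The choice of $T$ in Eq. (7) therefore ensures $\rho^{-T}\theta^{-H}\le\varepsilon/2$, that is, $\beta_{T,H}\ge2w/\varepsilon$. By Lemma 1(b) and Theorem 1,
$$0\le\mathbb E[\widehat Q_a]-Q(s_0,a)\le\varepsilon/2.$$
By Lemma 2, $\widehat Q_a$ is sub-Gaussian with parameter $\varepsilon/(2w\sqrt J)$. Hence
$$\Pr\Big(\max_a\big|\widehat Q_a-\mathbb E[\widehat Q_a]\big|>\varepsilon/4\Big)\le2Ke^{-Jw^2/8}\le e^{-J}\le\delta,$$
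because $w^2/8\ge1+\log(2K)$. Outside this event all errors $\widehat Q_a-Q(s_0,a)$ lie in $[-\varepsilon/4,\,3\varepsilon/4]$. This interval has length $\varepsilon$, so the recommended action is $\varepsilon$-optimal.

(a) By Lemma 4 and Eq. (7), the expected number of calls is at most
$$2\Gamma J\,\Lambda(s_0)\,\Big[(1+1/L)\,\Gamma^{16\mu/L}\Big]^H(2/\varepsilon)^p,\qquad p=\frac{8\mu m\log\Gamma}{L}.$$
The same bound holds surely with $2K^H$ in place of $\Lambda(s_0)$. Since $\Gamma=4(L+1)^3$, the bracket tends to $1$ as $L\to\infty$. We choose $L$ so that it is at most $1+\alpha$.

(b) Here $m\le r$, so $m\log(2/\varepsilon)\le H$ and $T\le24\mu H/L+1$. By Lemma 4, the logarithm of the number of calls per run is at most
$$H\log K+\log4+\frac HL+\Big(\frac{24\mu H}{L}+1\Big)\log\Gamma.$$
We have $\mu=O(\log K)$, $\log\Gamma=O(\log L)$ and $H\ge r\log2\ge L$. The expression is therefore at most $H\log K\,\big(1+O(\log L/L)\big)$ with an absolute constant, and $L=\lfloor\log_2r\rfloor$ gives the claim. □

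## References

Beck, C.; Jentzen, A.; Kleinberg, K.; and Kruse, T. 2023. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

Brown, D. B.; Smith, J. E.; and Sun, P. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58(4).

Bubeck, S., and Munos, R. 2010. Open loop optimistic planning. In *COLT*.

Chen, N., and Glasserman, P. 2007. Additive and multiplicative duals for American option pricing. *Finance and Stochastics* 11(2).

Chen, N.; Ma, X.; Liu, Y.; and Yu, W. 2020. Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv preprint.

Chen, Y., and Goldberg, D. A. 2018. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

*The cost of solving a discounted Bellman equation at one state.* 2026. arXiv:2612.24076.

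Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56(3).

Goldreich, O., and Håstad, J. 1998. On the complexity of interactive proofs with bounded communication. *Information Processing Letters* 67(4).

Grill, J.-B.; Darwiche Domingues, O.; Ménard, P.; Munos, R.; and Valko, M. 2019. Planning in entropy-regularized Markov decision processes and games. In *NeurIPS*.

Grill, J.-B.; Valko, M.; and Munos, R. 2016. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *NIPS*.

Jin, Y.; Karmarkar, I.; Sidford, A.; and Wang, J. 2024. Truncated variance reduced value iteration. In *NeurIPS*.

Jonsson, A.; Kaufmann, E.; Ménard, P.; Darwiche Domingues, O.; Leurent, E.; and Valko, M. 2020. Planning in Markov decision processes with gap-dependent sample complexity. In *NeurIPS*.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

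Keller, T., and Helmert, M. 2013. Trial-based heuristic tree search for finite horizon MDPs. In *ICAPS*.

Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. In *ECML*.

Lieck, R.; Ngo, V.; and Toussaint, M. 2017. Exploiting variance information in Monte-Carlo tree search. In *ICAPS Workshop on Heuristics and Search for Domain-independent Planning*.

Rogers, L. C. G. 2007. Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization* 46(3).

Shah, D.; Xie, Q.; and Xu, Z. 2022. Nonasymptotic analysis of Monte Carlo tree search. *Operations Research* 70(6).

Sidford, A.; Wang, M.; Wu, X.; and Ye, Y. 2018. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *SODA*.

Syed, Y., and Wang, G. 2023. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*.

Todorov, E. 2007. Linearly-solvable Markov decision problems. In *Advances in Neural Information Processing Systems 19*.

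Yoon, S.; Fern, A.; Givan, R.; and Kambhampati, S. 2008. Probabilistic planning via determinization in hindsight. In *AAAI*.
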